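# Exact Subspace Segmentation via Quadratic Programming: Sharp Thresholds for High-Dimensional Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace Segmentation via Quadratic Programming (SSQP) is known to return a block diagonal matrix when the subspaces are orthogonal and the data are noise free. We replace orthogonality by a necessary and sufficient condition for a block diagonal solution, and evaluate it for $N$ noisy Gaussian points from subspaces that may intersect. Let $\lambda$ be the weighting parameter and $k=\max(1,1/\lambda)$. We assume that every cluster has $N^{1-o(1)}$ points, that every subspace has dimension at least $k\log^{16}N$, and that $k=N^{b+o(1)}$ with $b<1$. We prove two sharp thresholds as $N\to\infty$. The solution is block diagonal if $2\kappa+b<1$ and is not if $2\kappa+b>1$, where $\kappa$ is the squared subspace affinity corrected for noise. Its blocks are connected if $\lambda<3+\sqrt{10}$ and break apart if $\lambda>3+\sqrt{10}$. In particular, for noise-free data in this model and any fixed $\lambda<3+\sqrt{10}$, SSQP segments exactly at every affinity below $1/\sqrt2$.

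## Introduction

Many data sets in computer vision, such as motion trajectories and faces under changing light, lie near a union of subspaces. Self-expressive methods cluster such data by learning a coefficient matrix and treating it as a graph. The success of this step can be defined as follows.

**Definition 1.** *(Exact Segmentation) Let the columns of $\mathbf X=[\mathbf x_1,\dots,\mathbf x_N]\in\mathbb R^{D\times N}$ form clusters $\mathcal C_1,\dots,\mathcal C_n$, $n\ge2$, one for each subspace. A nonnegative $N\times N$ matrix $\mathbf Z$ is block diagonal if $z_{ji}=0$ whenever $i$ and $j$ lie in different clusters. It segments the data exactly if the connected components of the graph with weights $(\mathbf Z+\mathbf Z^T)/2$ are the clusters.*

We ask when these properties hold for SSQP (Wang et al. 2011), which solves, for $\lambda>0$,

$$\min_{\mathbf Z}\ f(\mathbf Z)=\|\mathbf{XZ}-\mathbf X\|_F^2+\lambda\|\mathbf Z^T\mathbf Z\|_1\quad\text{s.t.}\quad \mathbf Z\ge\mathbf 0,\ \ \mathsf{diag}(\mathbf Z)=\mathbf 0. \tag{1}$$

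### Prior work

Wang et al. (2011) proved that every solution of Problem (1) is block diagonal for noise-free data from orthogonal subspaces. They also argued that a large $\lambda$ could replace orthogonality. The enforced block diagonal conditions of Lu et al. (2012; 2019) cover the same regularizer for independent subspaces. They require the constraint $\mathbf X=\mathbf{XZ}$, so they do not apply to Problem (1).

**Intersecting subspaces.** For subspaces with orthonormal bases $\mathbf U_\alpha,\mathbf U_\beta$ and dimensions $d_\alpha,d_\beta$, the affinity is $\|\mathbf U_\alpha^T\mathbf U_\beta\|_F/\sqrt{\min(d_\alpha,d_\beta)}$. Sparse subspace clustering (SSC) is block diagonal for random unit vectors from subspaces of small affinity, also under noise (Soltanolkotabi and Candès 2012; Wang and Xu 2013; Soltanolkotabi, Elhamifar, and Candès 2014). So is the nearest neighbor graph of Heckel and Bölcskei (2015). These sufficient conditions ask the affinity to decay with $\log N$; see Table 1 of Wang et al. (2022).

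Constant affinity has been reached by other routes. Wang et al. (2022) prove exact recovery for the nonconvex K-subspaces method on noise-free data, assuming affinity at most $1/2$. Li and Gu (2021) bound the fraction of misclassified points at affinity close to one, using a dense graph that is not block diagonal.

**Connectivity.** A block diagonal matrix may still split a cluster (Nasihatkon and Hartley 2011). Wang, Wang, and Singh (2016) repair this for SSC by merging components afterwards.

### Our contributions

We first give a necessary and sufficient condition, valid for arbitrary data, for Problem (1) to have a block diagonal solution (Theorem 2). It yields the theorem of Wang et al. (2011), and shows that a large $\lambda$ cannot replace orthogonality.

Our main results concern noisy Gaussian data under the assumptions listed in the abstract and stated in (4). Theorem 4 finds the exact affinity and noise level at which the block diagonal property is lost. For fixed $\lambda$ and no noise the critical affinity is $1/\sqrt2$, so two subspaces may share almost half of their dimensions. Theorem 6 shows that the blocks are connected up to the critical value $\lambda^*=3+\sqrt{10}$. Compared with the block diagonal guarantees above, we remove the logarithmic factor, prove a matching converse, and obtain exact segmentation without merging. Those guarantees do allow lower dimensions and more subspaces than ours.

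The main difficulty is that SSQP, unlike SSC, couples all columns of $\mathbf Z$. We overcome it by deriving an approximate closed form for every entry of the solution on one cluster (Theorem 3).

## Exact Segmentation via Quadratic Programming

In this section, we first reduce Problem (1) to one problem per cluster. We then introduce the data model and solve the problem of a single cluster. The two thresholds follow from this solution.

### Quadratic programming formulation

Let $\mathbf z_i$ be the $i$-th column of $\mathbf Z$, and let $\mathbf r$ be the vector of row sums. Since $\mathbf Z\ge\mathbf 0$, we have $\|\mathbf Z^T\mathbf Z\|_1=\|\mathbf r\|^2$. Unmarked norms are Euclidean or spectral. We call $\mathbf y_i=\mathbf x_i-\mathbf{Xz}_i$ the *residuals* and $p_j=\lambda r_j$ the *prices*. A feasible $\mathbf Z$ is optimal if and only if, for all $i\ne j$,

$$\mathbf x_j^T\mathbf y_i\le p_j,\quad\text{with equality when }z_{ji}>0. \tag{2}$$

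The objective is coercive on the feasible set and strictly convex in $(\mathbf{XZ},\mathbf r)$. Hence solutions exist, and they all have the same residuals and prices.

Let $\hat{\mathbf Z}_\alpha$ solve Problem (1) for cluster $\mathcal C_\alpha$ alone. Let $\hat{\mathbf Z}$ be the block diagonal matrix with these blocks, with residuals $\hat{\mathbf y}_i$ and prices $\hat p_j$.

**Theorem 2.** *For any data and any $\lambda>0$, Problem (1) has a block diagonal solution if and only if*

$$\mathbf x_j^T\hat{\mathbf y}_i\le\hat p_j\quad\text{for all }i,j\text{ in different clusters}. \tag{3}$$

*If moreover (3) is strict whenever $\hat p_j>0$, then every solution is block diagonal.*

*Proof.* On block diagonal matrices, $f$ is the sum of the cluster objectives. So a block diagonal solution exists exactly when $\hat{\mathbf Z}$ is optimal. Condition (2) holds within clusters, and across clusters it is (3).

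For the last claim, every solution has residuals $\hat{\mathbf y}_i$ and prices $\hat p_j$. A positive entry $z_{ji}$ across clusters would force both $\hat p_j>0$ and equality in (3). □

For noise-free orthogonal subspaces the left side of (3) is zero, which gives the theorem of Wang et al. (2011). Conversely, take two non-orthogonal subspaces, and let each cluster be an orthonormal basis together with its negative. Then $\hat{\mathbf Z}=\mathbf 0$ and (3) fails for every $\lambda$. Any guarantee beyond orthogonality must therefore assume something about the points. Certifying a solution computed cluster by cluster follows Soltanolkotabi and Candès (2012).

### Data model

The subspaces are deterministic. For $i\in\mathcal C_\alpha$ we observe

$$\mathbf x_i=\frac{\mathbf U_\alpha\mathbf a_i+\sigma\mathbf g_i}{\sqrt{1+\sigma^2}},\qquad \mathbf a_i\sim\mathcal N(\mathbf 0,\mathbf I/d_\alpha),\quad \mathbf g_i\sim\mathcal N(\mathbf 0,\mathbf I/D),$$

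where all these vectors are independent and $\sigma\ge0$. Thus $\mathbb E\|\mathbf x_i\|^2=1$.

All parameters may vary as $N\to\infty$. Put $L=\log N$, $k=\max(1,1/\lambda)$, $N_\alpha=|\mathcal C_\alpha|$ and $d=\min_\alpha d_\alpha$. From now on we assume this model with

$$\min_\alpha N_\alpha=N^{1-o(1)},\qquad d\ge kL^{16},\qquad k=N^{b+o(1)}\ \text{ for a constant }b\in[0,1). \tag{4}$$

Every fixed or growing $\lambda$ has $b=0$. Define

$$\kappa=\max_{\alpha\neq\beta}\kappa_{\alpha\beta},\qquad \kappa_{\alpha\beta}=\frac{\|\mathbf U_\alpha^T\mathbf U_\beta\|_F^2/d_\beta+\zeta_\alpha}{1+\zeta_\alpha},\qquad \zeta_\alpha=\frac{(2\sigma^2+\sigma^4)d_\alpha}{D}.$$

For $\sigma=0$, $\kappa$ is the square of the largest affinity.

**Conventions.** The letters $c,C$ denote positive constants that may change from line to line, and $\varepsilon=L^{-2}$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $N^{-c}$ for large $N$. Our estimates are uniform over clusters. Since $n=N^{o(1)}$, an event that holds w.h.p. for each cluster holds w.h.p. for all of them.

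Let $H$ be the standard normal upper tail. For $t$ of order $\sqrt L$ and $|u|\le1$,

$$H(t)=e^{-(1+o(1))t^2/2},\qquad H(t+u)=H(t)e^{O(|u|\sqrt L)}. \tag{5}$$

**Covariances.** With $\nu=1/(1+\sigma^2)$, cluster $\alpha$ has covariance $\boldsymbol\Sigma_\alpha=\nu\mathbf U_\alpha\mathbf U_\alpha^T/d_\alpha+(1-\nu)\mathbf I/D$, which has trace one. Put

$$v_{\alpha\beta}=\mathrm{tr}(\boldsymbol\Sigma_\alpha\boldsymbol\Sigma_\beta)=\frac{\nu^2\|\mathbf U_\alpha^T\mathbf U_\beta\|_F^2}{d_\alpha d_\beta}+\frac{1-\nu^2}{D},\qquad \rho_\alpha=\sqrt{v_{\alpha\alpha}}.$$

Then $\kappa_{\alpha\beta}=v_{\alpha\beta}/\rho_\alpha^2\le1$, and

$$\rho_\alpha^2\le\|\boldsymbol\Sigma_\alpha\|\le 1/d,\qquad \|\boldsymbol\Sigma_\alpha\|\,\|\boldsymbol\Sigma_\beta\|\le 2\rho_\alpha^2/d. \tag{6}$$

For the last bound, expand $\|\boldsymbol\Sigma_\beta\|=\nu/d_\beta+(1-\nu)/D$ and use $\nu\|\boldsymbol\Sigma_\alpha\|\le\rho_\alpha^2$ and $(1-\nu)/D\le\rho_\alpha^2$.

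**Regular points.** We use Lemma 1 of Laurent and Massart (2000): for $\mathbf a\ge\mathbf 0$, $x>0$ and independent standard normal $\xi_u$,

$$\Pr\Big(\Big|\sum_u a_u(\xi_u^2-1)\Big|>2\|\mathbf a\|\sqrt x+2\|\mathbf a\|_\infty x\Big)\le2e^{-x}. \tag{7}$$

Call a point $\mathbf x$ of cluster $\alpha$ *regular* if

$$|\mathbf x^T\boldsymbol\Sigma_\beta\mathbf x-v_{\alpha\beta}|\le L^{-6}\min(\rho_\alpha^2,\rho_\beta^2)\quad\text{for every }\beta.$$

Apply (7) with $x=2L^3$ to the eigenvalues of $\boldsymbol\Sigma_\alpha^{1/2}\boldsymbol\Sigma_\beta\boldsymbol\Sigma_\alpha^{1/2}$, using (6) and $\|\mathbf a\|^2\le\|\mathbf a\|_\infty v_{\alpha\beta}$. It follows that a point is irregular with probability at most $2ne^{-2L^3}$.

For $j\in\mathcal C_\alpha$ and $i\in\mathcal C_\beta$ with $i\neq j$, write $w_{ji}=\mathbf x_j^T\mathbf x_i/\rho_\alpha$. Given either point, if it is regular, $w_{ji}$ is centered normal with variance $v_{\alpha\beta}/\rho_\alpha^2+O(L^{-6})$.

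### Solution on a single cluster

Fix a cluster of $m$ points and drop the index $\alpha$, so that $\mathbf X$ contains only these points. Let $q_j\ge0$ be the root of the strictly decreasing function

$$F_j(q)=\sum_{i\ne j}(w_{ji}-q)_+-q/\lambda.$$

Define $\tau$ by $mH(\tau)=kL^2$, so that $\tau^2=(2(1-b)+o(1))L$. The following theorem says that SSQP essentially thresholds row $j$ of the normalized Gram matrix at level $q_j$.

**Theorem 3.** *Under (4), w.h.p. the problem of one cluster has a unique solution, and for all $i\ne j$,*

$$z_{ji}=\rho\,(w_{ji}-q_j+\delta_{ji})_+\quad\text{with }|\delta_{ji}|\le2\varepsilon.$$

*Moreover $|p_j/\rho-q_j|\le\varepsilon$, $\ q_j>\tau+L^{-1/2}$, and $\|\mathbf{Xz}_i\|=O(\rho\sqrt{kL^3})$.*

*Proof.* Let $s=\lceil kL^5\rceil$. The following events hold w.h.p.

- (E1) All $|w_{ji}|$ are at most $3\sqrt L$.
- (E2) For each $j$, at most $K=CkL^2$ of the $w_{ji}$ exceed $\tau-L^{-1/2}$, and at least $ckL^2$ exceed $\tau+2L^{-1/2}$.
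- (E3) $\|\mathbf X_T^T\mathbf X_T-\mathbf I\|\le CL^{-5}$ for every set $T$ of at most $5s$ columns.

For (E1) and (E2), condition on a regular $\mathbf x_j$ and use (5) and the Chernoff bound. For (E3), note that $\mathbf{Xu}\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ for a fixed unit vector $\mathbf u$. Apply (7) with $x=CsL$, and take a union bound over the supports and over a $1/4$-net of size at most $9^{5s}$ for each.

Event (E2) gives $F_j(\tau+L^{-1/2})\ge ckL^{3/2}-O(k\sqrt L)>0$. Hence $q_j>\tau+L^{-1/2}$.

We now put a floor under the prices. Replace $\lambda\|\mathbf r\|^2$ by $2\sum_j\psi(r_j)$, where $\psi'(r)=\max(\lambda r,\rho\tau)$. This *floor problem* is convex and coercive, and its residuals are unique. Its optimality condition is (2) with $p_j=\psi'(r_j)$. Let $\mathbf Z$ be a solution. We will show that the floor is never active.

**Step 1: the columns are sparse.** Suppose $\mathbf z$ satisfies (2) for column $i$ with prices at least $\rho\tau$. Let $T=\{l\neq i:w_{li}>\tau-L^{-1/2}\}$, so $|T|\le K$. By (2),

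$$\|\mathbf{Xz}\|^2=\sum_{l\ne i} z_l(\rho w_{li}-p_l)\le3\rho\sqrt L\,\|\mathbf z_T\|_1-\rho L^{-1/2}\|\mathbf z_{T^c}\|_1. \tag{8}$$

Thus $\|\mathbf z_{T^c}\|_1\le3L\sqrt K\|\mathbf z_T\|$. Split $T^c$ into groups $T_1,T_2,\dots$ of size $s$, in decreasing order of the entries. Then $\sum_{a\ge2}\|\mathbf z_{T_a}\|\le\|\mathbf z_{T^c}\|_1/\sqrt s$. Since $L\sqrt{K/s}\to0$, (E3) gives

$$\|\mathbf{Xz}\|\ge\tfrac34\|\mathbf z_{T\cup T_1}\|-2\|\mathbf z_{T^c}\|_1/\sqrt s\ge\tfrac12\|\mathbf z_T\|.$$

With (8) we obtain $\|\mathbf{Xz}\|\le6\rho\sqrt{LK}$.

Each $l\notin T$ in the support has $\mathbf x_l^T\mathbf{Xz}=\rho w_{li}-p_l\le-\rho L^{-1/2}$. If there were $s$ such indices, (E3) would give $s\rho^2/L\le2\|\mathbf{Xz}\|^2\le72\rho^2LK$, which is false. Therefore

$$|\mathrm{supp}\,\mathbf z|\le2s,\qquad \|\mathbf z\|\le2\|\mathbf{Xz}\|=O(\rho\sqrt{kL^3}). \tag{9}$$

The same argument applies when one point is deleted from the data.

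**Step 2: deleting one point changes little.** Fix $j$, and let $\mathbf Z'$ solve the floor problem without $\mathbf x_j$. Pad its columns with a zero in position $j$. The vectors $\mathbf{Xz}_i'$ are determined by the other points. Given these points, $\mathbf x_j^T\mathbf{Xz}'_i$ is centered normal with variance at most $\|\mathbf{Xz}'_i\|^2/d$. So w.h.p., for all $i\ne j$,

$$|\mathbf x_j^T\mathbf{Xz}'_i|\le3\sqrt{L/d}\,\|\mathbf{Xz}'_i\|=O(\rho L^{-6}). \tag{10}$$

Give the deleted point the price $p_j'=4\rho\sqrt L$. By (E1) and (10), $\mathbf z_i'$ satisfies (2) with prices $\mathbf p'$, including in row $j$.

Let $\boldsymbol\Delta_i=\mathbf z_i-\mathbf z_i'$. The two versions of (2) give

$$\boldsymbol\Delta_i^T\big[(\mathbf X^T\mathbf y_i-\mathbf p)-(\mathbf X^T\mathbf y_i'-\mathbf p')\big]\ge0.$$

Let $\mathbf h$ be $\mathbf p-\mathbf p'$ with its $j$-th entry set to zero. The last inequality reads

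$$\|\mathbf X\boldsymbol\Delta_i\|^2\le-\boldsymbol\Delta_i^T\mathbf h+z_{ji}(p_j'-p_j). \tag{11}$$

Summing over $i\ne j$ yields

$$(\mathbf r-\mathbf r')^T\mathbf h\le\mathbf z_j^T\mathbf h+r_j(p_j'-p_j).$$

The left side is at least $\|\mathbf h\|^2/\lambda$, because $\psi'$ is nondecreasing and $\lambda$-Lipschitz. The last term is at most $(p'_j)^2/(4\lambda)$, because $0\le r_j\le p_j/\lambda$. Hence

$$\|\mathbf h\|\le\lambda\|\mathbf z_j\|+2\rho\sqrt L.$$

If $\lambda\le1$, then $\lambda\sqrt k\le1$, and (9) gives $\|\mathbf h\|=O(\rho L^{3/2})$. Since $z_{ji}$ is an entry of $\boldsymbol\Delta_i$, (11) and (E3) give

$$\|\boldsymbol\Delta_i\|\le2(\|\mathbf h\|+p_j')=O(\rho L^{3/2}).$$

If $\lambda>1$, then $k=1$, and $\|\boldsymbol\Delta_i\|=O(\rho L^{3/2})$ follows directly from (9). In both cases (10) and (E3) imply

$$|z_{ji}-\mathbf x_j^T\mathbf{Xz}_i|\le|\mathbf x_j^T\mathbf{Xz}_i'|+\big|[(\mathbf X^T\mathbf X-\mathbf I)\boldsymbol\Delta_i]_j\big|=O(\rho L^{-7/2}). \tag{12}$$

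**Step 3: the floor is inactive.** Condition (2) is equivalent to $z_{ji}=(z_{ji}+\mathbf x_j^T\mathbf y_i-p_j)_+$. By (12),

$$z_{ji}=\rho\,(w_{ji}-p_j/\rho+\delta'_{ji})_+,\qquad|\delta'_{ji}|\le\varepsilon. \tag{13}$$

Sum over $i$ and use $r_j\le p_j/\lambda$ to get $F_j(p_j/\rho+\varepsilon)\le0$. Thus $p_j/\rho\ge q_j-\varepsilon>\tau$. It follows that $p_j=\lambda r_j$ for all $j$, so $\mathbf Z$ solves Problem (1). Summing (13) again gives $F_j(p_j/\rho-\varepsilon)\ge0$, so $p_j/\rho\le q_j+\varepsilon$. This proves the stated estimates.

Any other solution of Problem (1) has the same prices and the same product $\mathbf{XZ}$. Its columns satisfy (9), so it equals $\mathbf Z$ by (E3). □

Step 1 adapts standard sparse recovery arguments (Candès, Romberg, and Tao 2006; Belloni and Chernozhukov 2013). Javanmard and Montanari (2018) use a leave-one-out argument to compare a single lasso with soft thresholding. The price floor and the bound on $\mathbf h$ are what we add to handle the coupling. Graphs with point-dependent soft thresholds also arise from quadratically regularized optimal transport (Matsumoto, Zhang, and Schiebinger 2022).

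### Block diagonal property

We return to the full data set and evaluate condition (3).

**Theorem 4.** *Assume (4).*

*(a) If $\limsup(2\kappa+b)<1$, then with probability tending to one Problem (1) has a unique solution, namely the block diagonal matrix $\hat{\mathbf Z}$.*

*(b) If $\liminf(2\kappa+b)>1$, then with probability tending to one no solution of Problem (1) is block diagonal.*

*Proof.* Let $j\in\mathcal C_\alpha$ and $i\in\mathcal C_\beta$ with $\alpha\ne\beta$. Given cluster $\beta$, the variable $\mathbf x_j^T\mathbf X\hat{\mathbf z}_i$ is centered normal. On the event of Theorem 3, its variance is

$$O(\|\boldsymbol\Sigma_\alpha\|\rho_\beta^2kL^3)=O(\rho_\alpha^2L^{-13})$$

by (6). So w.h.p., for all such pairs,

$$|\mathbf x_j^T\hat{\mathbf y}_i/\rho_\alpha-w_{ji}|\le\varepsilon,\qquad|\hat p_j/\rho_\alpha-q_j|\le\varepsilon, \tag{14}$$

where $q_j$ is computed within cluster $\alpha$.

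(a) Fix $\omega$ with $\limsup2\kappa<\omega<1-b$. Given a regular $\mathbf x_j$, the probability that $w_{ji}>\sqrt{2\omega L}$ is at most $N^{-2-c}$. So w.h.p. no pair from different clusters exceeds this level. Theorem 3 gives $q_j\ge\sqrt{(2(1-b)-o(1))L}$. By (14), all inequalities (3) hold strictly, and Theorems 2 and 3 finish the proof.

(b) Fix $\omega$ with $1-b<\omega<\liminf2\kappa$, and put $u=\sqrt{2\omega L}$. Choose $\alpha\ne\beta$ with $\kappa_{\alpha\beta}=\kappa$. Call $(j,i)\in\mathcal C_\alpha\times\mathcal C_\beta$ *large* if both points are regular and $w_{ji}>u+1$. Given either point, if it is regular, this has probability $(1+o(1))\pi$, where

$$\pi=H\big((u+1)/\sqrt\kappa\big)=N^{-\omega/\kappa+o(1)}.$$

Two distinct pairs are both large with probability $(1+o(1))\pi^2$, as we see by conditioning on their common point if they have one. Also $N_\alpha N_\beta\pi\to\infty$. By Chebyshev's inequality, there are $(1+o(1))N_\alpha N_\beta\pi$ large pairs with probability tending to one.

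On (E1), $q_j>u$ forces at least $\max(1,u/(3\lambda\sqrt L))\ge ck$ indices $l\in\mathcal C_\alpha$ to have $w_{jl}>u$. Call $j$ *crowded* if it has $ck$ such indices. Given a regular $\mathbf x_j$, this event is independent of cluster $\beta$. By Markov's inequality, its probability is at most $N^{1-\omega-b+o(1)}=o(1)$.

The expected number of large pairs with $j$ crowded is therefore $o(N_\alpha N_\beta\pi)$. With probability tending to one, some large pair has $q_j\le u$. By (14), this pair violates (3). □

For example, take two independent noise-free subspaces of equal dimension whose principal angles all equal a constant $\phi$. For every $\lambda\ge1$, however fast it grows with $N$, the threshold is $\phi=45^\circ$.

### Connectivity of the blocks

We again work within one cluster. The inner products are dependent, but those involving a small set of points are close to independent variables.

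**Lemma 5.** *Let $R\le L^2$. Under (4) there are independent standard normal variables $\xi_{al}=\xi_{la}$, for $a\le R$ and $a<l\le m$, such that all $|w_{al}-\xi_{al}|\le\varepsilon$ with probability at least $1-e^{-L^3}$. For each $l$, the vector $(\xi_{al})_{a\le\min(R,l-1)}$ is independent of $\mathbf x_1,\dots,\mathbf x_{l-1}$.*

*Proof.* Given the earlier points, $\mathbf w_l=(w_{al})_{a\le\min(R,l-1)}$ is centered normal. Its covariance $\mathbf C_l=(\mathbf x_a^T\boldsymbol\Sigma\mathbf x_{a'}/\rho^2)$ is almost surely invertible. Hence $\boldsymbol\xi_l=\mathbf C_l^{-1/2}\mathbf w_l$ is standard normal and independent of the earlier points.

The vectors $(\mathbf x_a\pm\mathbf x_{a'})/\sqrt2$, $a\ne a'$, have the law of a data point. Outside an event of probability $e^{-L^3}$, these vectors and all data points are regular, and all $\|\boldsymbol\xi_l\|\le3L^{3/2}$. By polarization, the entries of $\mathbf C_l-\mathbf I$ are then at most $L^{-6}$ in absolute value. Thus

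$$\|\mathbf w_l-\boldsymbol\xi_l\|\le\|\mathbf C_l^{1/2}-\mathbf I\|\,\|\boldsymbol\xi_l\|\le3RL^{-9/2}\le\varepsilon.\qquad\square$$

**Theorem 6.** *Assume (4), and let $\lambda^*=3+\sqrt{10}$.*

*(a) If $\limsup\lambda<\lambda^*$, then with probability tending to one the graphs of all blocks $\hat{\mathbf Z}_\alpha$ are connected.*

*(b) If $\liminf\lambda>\lambda^*$, then for some $c>0$, with probability tending to one, the graph of $\hat{\mathbf Z}_1$ has at least $N^c$ components.*

*Proof.* Join $i$ and $j$ in $G_{\rm in}$ if $w_{ij}>\min(q_i,q_j)+2\varepsilon$, and in $G_{\rm out}$ if $w_{ij}>\min(q_i,q_j)-2\varepsilon$. By Theorem 3, w.h.p. the graph of the block contains $G_{\rm in}$ and is contained in $G_{\rm out}$.

Each $q_j$ is nondecreasing in $\lambda$, so both graphs only lose edges as $\lambda$ grows. It is therefore enough to study $G_{\rm in}$ for a constant $\lambda\in[1,\lambda^*)$ and $G_{\rm out}$ for a constant $\lambda>\lambda^*$. For such $\lambda$ we have $k=1$, $H(\tau)=L^2/m$ and $\tau^2=(2+o(1))L$. We may assume (E2) and its consequence $q_j>\tau+L^{-1/2}$. When Lemma 5 is applied to sets of bounded size, its failure probability is negligible even after summing over all such sets, and we omit it.

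Let $\Lambda=2L/\lambda$. For a constant $\theta$ with $0<|\theta|<1/4$, define $t$ by

$$mH(t)=(1-2\theta)\Lambda.$$

Then $t^2/\lambda=(1+o(1))\Lambda$. For $t'=t+O(\varepsilon)$ and a constant $\vartheta<1$, integration of the normal density gives

$$\mathbb E\big[e^{\vartheta t(\xi-t')}\mathbf 1_{\xi>t'}\big]=(1+o(1))\frac{H(t)}{1-\vartheta}. \tag{15}$$

Put $\gamma=\theta^2/(2\lambda)$. For a sum over $m-O(1)$ independent standard normal variables, (15) yields

$$\mathbb E\exp\Big(\theta\Big[t\sum_u(\xi_u-t')_+-\Lambda\Big]\Big)=\exp\Big(-\frac{\theta^2+o(1)}{1-\theta}\Lambda\Big)\le N^{-3\gamma}. \tag{16}$$

The decisive exponent is

$$\chi=2-\Big(1+\frac1\lambda\Big)^2-\frac{4(1-2\theta)}\lambda=1-\frac{6-8\theta}\lambda-\frac1{\lambda^2}.$$

At $\theta=0$ it has the sign of $\lambda-\lambda^*$.

**Part (a).** Choose $\theta>0$ so small that $\chi<0$. Call $i,j$ *neighbors* if $w_{ij}>t+2\varepsilon$, and call $j$ *heavy* if $q_j>t$. Neighbors are joined in $G_{\rm in}$ unless both are heavy.

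**Step 1: heavy points are rare.** A heavy $j$ has $t\sum_u(w_{ju}-t)_+>t^2/\lambda$. By Lemma 5, (16) and Markov's inequality, this has probability at most $N^{-2\gamma}$. So w.h.p. there are at most $mN^{-\gamma}$ heavy points.

Let $J=\lceil2/\gamma\rceil$. Suppose that $l_1,\dots,l_J$ are heavy neighbors of $j$, and apply Lemma 5 to these $J+1$ points. Then $\xi_{jl_a}>t$ for every $a$, and

$$t\sum_a\sum_{u\neq l_a}(\xi_{l_au}-t+\varepsilon)_+\ge(1+o(1))J\Lambda.$$

Apply the exponential Markov inequality with parameter $\theta$, keeping the indicators of $\xi_{jl_a}>t$. By (15), each pair $\{j,l_a\}$ contributes a factor $O(L/m)$. Each pair $\{l_a,l_{a'}\}$ appears twice and contributes $1+o(1)$. The other pairs are covered by (16). The probability is therefore at most $(CL/m)^JN^{-2\gamma J}$. Summing over $m^{J+1}$ choices, w.h.p. no point has $J$ heavy neighbors.

Consequently, if $S$ is a component of $G_{\rm in}$, each point of $S$ has at most $J$ neighbors outside $S$. In total, $S$ has at most $\min(J|S|,mN^{-\gamma})$ outside neighbors. We now exclude all components of size $s\le m/2$.

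**Step 2: components of bounded size.** Let $M$ be any constant. Suppose that $S$ is a component with $s\le M$ points and $\ell\ge s-1$ edges. Every edge $e$ has $w_e>\tau$.

Consider the equation $F_j(q_j)=0$ for $j\in S$. A pair that is not an edge contributes at most $2\varepsilon$ to the sum, and by (E2) only $O(L^2)$ pairs contribute. Hence

$$\tau/\lambda\le q_j/\lambda\le\sum_{\text{edges }e\ni j}(w_e-\tau)+O(1).$$

This forces $s\ge2$. Summing over $j\in S$ gives

$$\sum_e w_e\ge\tau\Big(\ell+\frac s{2\lambda}\Big)-O(1).$$

Fix $S$ and a candidate edge set, and apply Lemma 5. Since $\sum_e\xi_e\sim\mathcal N(0,\ell)$, the corresponding inequality for the $\xi_e$ has probability $N^{-(\ell+s/(2\lambda))^2/\ell+o(1)}$.

In addition, each $j\in S$ has at most $J$ outside indices $u$ with $\xi_{ju}>t+3\varepsilon$. Each of these $s$ binomial events has probability $N^{-2(1-2\theta)/\lambda+o(1)}$. They are independent of each other and of the $\xi_e$.

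There are $O(N^s)$ choices of $S$ and its edges. The total probability is at most $N$ to the power

$$s-\ell-\frac{(3-4\theta)s}\lambda-\frac{s^2}{4\lambda^2\ell}+o(1).$$

For $\ell\ge s$ this is at most a negative constant. For $\ell=s-1$ it is at most $\chi+o(1)$, because $s\ge2$ and $s^2\ge4(s-1)$. So w.h.p. there is no component of size at most $M$.

**Step 3: neighborhoods expand.** Let $\mu$ be the law of a data point, and put $B(\mathbf x)=\{\mathbf x':\mathbf x^T\mathbf x'/\rho>t+2\varepsilon\}$. We claim that for any fixed Borel set $V$ with $\mu(V)\le0.99$,

$$\Pr_{\mathbf x\sim\mu}\big(\mu(B(\mathbf x)\setminus V)<H(t)/250\big)\le N^{-10}. \tag{17}$$

Take $R=\lceil L^{3/2}\rceil$. The moment $\mathbb E[\mu(B(\mathbf x)\cap V)^R]$ is the probability that $R$ independent points all lie in $V$ and are all neighbors of $\mathbf x$. Lemma 5, with $\mathbf x$ as point $R+1$, bounds it by $(0.99H(t))^R+e^{-L^3}$.

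Since $H(t)^R=e^{-O(L^{5/2})}$, Markov's inequality gives $\mu(B(\mathbf x)\cap V)\le0.995H(t)$, except with probability $e^{-cL^{3/2}}$. A regular $\mathbf x$ has $\mu(B(\mathbf x))\ge0.999H(t)$. This proves (17).

Let $V_S=\bigcup_{j\in S}B(\mathbf x_j)$. W.h.p., every set $S$ satisfies

$$\mu(V_S)\ge\min\big(0.99,\ |S|H(t)/500\big). \tag{18}$$

Indeed, reveal the $s$ points of a fixed $S$ one at a time. If (18) fails, the union always has measure below $0.99$, and at least $s/2$ points add less than $H(t)/250$ to it. By (17), this has probability at most $2^sN^{-5s}$. Now sum over the at most $N^s$ sets of each size $s$.

**Step 4: larger components.** Let $M<s\le m/2$. Given the points of $S$, its number of outside neighbors is binomial with parameters $m-s$ and $\mu(V_S)$. We count only sets that consist of regular points and satisfy (18). Both conditions depend on the points of $S$ alone.

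First suppose $sH(t)/500\le0.99$. The binomial mean is at least $csL$. So the probability of at most $Js$ outside neighbors is at most $N^{-c_1s}$, with $c_1>0$ independent of $M$.

A component also contains a spanning tree with all $w_e>\tau$. By removing leaves one at a time, a given tree has this property and regular vertices with probability at most $(2L^2/m)^{s-1}$. The expected number of candidate sets is therefore at most

$$\binom ms s^{s-2}(2L^2/m)^{s-1}N^{-c_1s}\le m\,(2eL^2N^{-c_1})^s.$$

With $M=\lceil4/c_1\rceil$, the sum over $s>M$ is at most $1/N$.

In the remaining case $\mu(V_S)\ge0.99$. A component has at most $mN^{-\gamma}$ outside neighbors, so at least $0.4m$ outside points miss $V_S$. A union bound over $S$ and these points gives probability at most $4^m(0.01)^{0.4m}\le(0.7)^m$.

Hence $G_{\rm in}$ is connected w.h.p. A union bound over the clusters proves (a).

**Part (b).** Choose $\theta<0$ so close to zero that $\chi>0$. Let $A_{ij}$ be the event that

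$$w_{ij}>(1+1/\lambda)(t+2\varepsilon)\quad\text{and}\quad w_{il},w_{jl}\le t\ \text{ for all }l\ne i,j.$$

By (5), moving these levels by $O(\varepsilon)$ changes the tail probabilities by factors $1+O(L^{-3/2})$. In particular, it changes $mH(t)$ by $o(1)$. Lemma 5 therefore gives $\Pr(A_{ij})=(1+o(1))\pi$, where

$$\pi=H\big((1+1/\lambda)t\big)\,e^{-2(1-2\theta)\Lambda}=N^{\chi-2+o(1)}.$$

In the same way, two disjoint pairs have joint probability $(1+o(1))\pi^2$. The events of two overlapping pairs exclude each other. By Chebyshev's inequality, $(1+o(1))\binom m2\pi=N^{\chi+o(1)}$ of the events occur, with probability tending to one.

On $A_{ij}$, the inequality $q_i/\lambda\ge w_{ij}-q_i$ gives $q_i>t+2\varepsilon$, and likewise $q_j>t+2\varepsilon$. An edge of $G_{\rm out}$ from $\{i,j\}$ to another point $l$ thus requires $q_l-2\varepsilon<\max(w_{li},w_{lj})\le t$. Since $q_l>\tau+L^{-1/2}$, this implies

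$$\max(w_{li},w_{lj})>\tau,\qquad t\sum_{u\ne i,j,l}(w_{lu}-t-2\varepsilon)_+\le(1+o(1))\Lambda.$$

Apply Lemma 5 to $\{i,j,l\}$ and use (16) with $\theta<0$. These two conditions and $A_{ij}$ hold together with probability $O(\pi N^{-2\gamma}L^2/m)$. The sum over $l$ is $o(\pi)$.

By Markov's inequality, with probability tending to one, all but a vanishing fraction of the pairs counted above have no edge to the rest of $G_{\rm out}$. This proves (b). □

The division into small and large components goes back to Erdős and Rényi (1959). Estimate (17) is a simple anisotropic version of the cap concentration used by Liu et al. (2022) for random geometric graphs. Li and Gu (2021) also use the approximate independence of inner products.

### Solving the subspace segmentation problem

The two thresholds together determine when SSQP segments exactly.

**Corollary 7.** *Assume the Gaussian model and (4). If $\limsup(2\kappa+b)<1$ and $\limsup\lambda<3+\sqrt{10}$, then with probability tending to one the solution of Problem (1) is unique and segments the data exactly. If $\liminf(2\kappa+b)>1$ or $\liminf\lambda>3+\sqrt{10}$, then with probability tending to one no solution does.*

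*Proof.* The first claim combines Theorems 4(a) and 6(a). A solution that segments exactly is block diagonal, and its blocks solve the cluster problems. The second claim then follows from Theorems 3, 4(b) and 6(b). □

In the first case, the null space of the graph Laplacian is spanned by the cluster indicators. It reveals both $n$ and all labels. For equal dimensions, fixed $\lambda$ and largest affinity $\mathrm{aff}$, the two conditions become

$$2\,\mathrm{aff}^2+(2\sigma^2+\sigma^4)\frac dD<1,\qquad\lambda<3+\sqrt{10},$$

the first with a fixed margin. Thus, when $D\gg d$, the noise may exceed the signal by a factor of order $(D/d)^{1/4}$.

## Conclusions

We replaced the orthogonality assumption of SSQP by an exact criterion. For Gaussian data satisfying (4), we located the transitions of its block diagonal property and of its connectivity, at $2\kappa+b=1$ and $\lambda=3+\sqrt{10}$. The negative results concern the coefficient matrix, and do not rule out correct labels from further processing of an imperfect graph. We have not treated the two boundaries themselves, polynomially many subspaces, dimensions below $\log^{16}N$, or weights $\lambda$ too small to satisfy (4).

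## References

Belloni, A., and Chernozhukov, V. 2013. Least squares after model selection in high-dimensional sparse models. *Bernoulli* 19(2):521–547.

Candès, E. J.; Romberg, J.; and Tao, T. 2006. Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics* 59(8):1207–1223.

Erdős, P., and Rényi, A. 1959. On random graphs I. *Publicationes Mathematicae Debrecen* 6:290–297.

Heckel, R., and Bölcskei, H. 2015. Robust subspace clustering via thresholding. *IEEE Transactions on Information Theory* 61(11):6320–6342.

Javanmard, A., and Montanari, A. 2018. Debiasing the lasso: Optimal sample size for Gaussian designs. *Annals of Statistics* 46(6A):2593–2622.

Laurent, B., and Massart, P. 2000. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28(5):1302–1338.

Li, G., and Gu, Y. 2021. Theory of spectral method for union of subspaces-based random geometry graph. In *International Conference on Machine Learning*.

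Liu, S.; Mohanty, S.; Schramm, T.; and Yang, E. 2022. Testing thresholds for high-dimensional sparse random geometric graphs. In *ACM Symposium on Theory of Computing*.

Lu, C.; Min, H.; Zhao, Z.-Q.; Zhu, L.; Huang, D.-S.; and Yan, S. 2012. Robust and efficient subspace segmentation via least squares regression. In *European Conference on Computer Vision*.

Lu, C.; Feng, J.; Lin, Z.; Mei, T.; and Yan, S. 2019. Subspace clustering by block diagonal representation. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 41(2):487–501.

Matsumoto, T.; Zhang, S.; and Schiebinger, G. 2022. Beyond kNN: Adaptive, sparse neighborhood graphs via optimal transport. arXiv:2208.00604.

Nasihatkon, B., and Hartley, R. 2011. Graph connectivity in sparse subspace clustering. In *IEEE Conference on Computer Vision and Pattern Recognition*.

Soltanolkotabi, M., and Candès, E. J. 2012. A geometric analysis of subspace clustering with outliers. *Annals of Statistics* 40(4):2195–2238.

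Soltanolkotabi, M.; Elhamifar, E.; and Candès, E. J. 2014. Robust subspace clustering. *Annals of Statistics* 42(2):669–699.

Wang, P.; Liu, H.; So, A. M.-C.; and Balzano, L. 2022. Convergence and recovery guarantees of the K-subspaces method for subspace clustering. In *International Conference on Machine Learning*.

Wang, S.; Yuan, X.; Yao, T.; Yan, S.; and Shen, J. 2011. Efficient subspace segmentation via quadratic programming. In *AAAI Conference on Artificial Intelligence*.

Wang, Y.; Wang, Y.-X.; and Singh, A. 2016. Graph connectivity in noisy sparse subspace clustering. In *International Conference on Artificial Intelligence and Statistics*.

Wang, Y.-X., and Xu, H. 2013. Noisy sparse subspace clustering. In *International Conference on Machine Learning*.
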